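\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\barG}{\overline{\mathcal{G}}}
\newcommand{\dGH}{d_{GH}}

\begin{document}

\title{Sharp Gromov--Hausdorff Stability of Average Geometric Hyperbolicity in Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gromov hyperbolicity is used in graph learning to decide which parts of a graph should be embedded in hyperbolic space. Lee, Ji and Tay proved that its averaged version is continuous in the Gromov--Hausdorff metric on graphs whose edge weights exceed $\epsilon$. We determine the modulus of this continuity up to absolute constants, for every $L^p$ average with $1\le p<\infty$. If the average is at most $\delta$, then the largest change caused by a perturbation of size $\eta\le\epsilon/2$ is of order $\eta(1+\delta/(p\epsilon))$, whatever the sizes, degrees and diameters of the graphs. For every $\eta>\epsilon/2$, the change is unbounded. We also show that continuity survives when only the mean edge weight is bounded below, and we determine the modulus in that setting. The proofs transport length between graphs that need not be homeomorphic.
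\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{G}{raph} neural networks can represent nodes in Euclidean or in hyperbolic space, and the better choice depends on how closely the graph resembles a tree. Gromov's four-point condition measures this resemblance by assigning a defect to each quadruple of points. The largest defect is the usual hyperbolicity $\delta_{G,\infty}$ of a graph $G$. Since a few exceptional quadruples can determine it, one also considers the mean defect $\delta_{G,1}$. Either quantity is a reasonable guide for learning only if similar graphs give similar values.

For the largest defect this is well understood: it is $4$-Lipschitz in the Gromov--Hausdorff metric \cite{LJT,MOW,BGMNO}. Work on averages has mostly addressed other questions. Chatterjee and Sloman \cite{CS} showed that a small average defect implies approximation by a tree, and Yim \cite{Yim} found the optimal rate. Yim and Gilbert \cite{YG} related $\ell_p$ norms of the defects to tree fitting, and Bleher \emph{et al.} \cite{BGMNO} estimated the distribution of the defect from samples. Averages are known to be stable when the underlying probability space is fixed \cite[Lemma~2.2]{Yim}, or when a coupling of small distortion is available, as in the Gromov--Wasserstein framework \cite{Mem}.

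The Gromov--Hausdorff distance, however, supplies no coupling. For example, attach $n$ pendant edges of length $\eta$ to one vertex of a graph. The graph moves by at most $\eta$. As $n\to\infty$, almost all of the length lies in the new star, so the mean defect tends to zero. Hence $\delta_{G,1}$ is discontinuous wherever it is positive, unless the class of graphs is restricted.

Here we determine how stable the averages are under two such restrictions. The nearest earlier result is Proposition~1 of Lee, Ji and Tay \cite{LJT}, which underlies their joint space graph neural network. It states that $\delta_{G,\infty}$ is Lipschitz and that $\delta_{G,1}$ is continuous on the class $\calG_\epsilon$ of graphs with all weights greater than $\epsilon$. No modulus is stated for $\delta_{G,1}$. The proof builds an almost isometric homeomorphism between two graphs whose distance is much smaller than $\epsilon$. More recently, Cao \cite[Sec.~4]{Cao} has matched the edges of two graphs under a similar smallness assumption.

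We go beyond \cite{LJT} in three respects. First, we prove a Lipschitz estimate for all $L^p$ averages that involves neither the size nor the diameter of the graphs. It holds with one constant up to distance $\epsilon/2$, a range in which a homeomorphism need not exist (Theorem~\ref{thm:min}). Second, we allow arbitrarily short edges and require only a lower bound on the mean weight (Theorem~\ref{thm:mean}). Third, we show that both estimates are optimal in all parameters up to absolute constants, and that the threshold $\epsilon/2$ is exact (Theorem~\ref{thm:sharp}). These improvements concern the averages. We do not improve the constant $4$ for $\delta_{G,\infty}$.

\section{Background}\label{sec:background}

This section fixes the notation, which follows \cite{LJT} where possible. Standard facts of metric geometry can be found in \cite{BBI}.

\subsection{Weighted graphs}

Let $\calG$ be the class of finite, connected, simple graphs with at least one edge and with positive edge weights. An edge of weight $w$ is an interval of length $w$. With the path metric, each $G\in\calG$ is then a compact geodesic space, which includes the interior points of the edges.

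We write $\lambda_G$ for the length measure, $|G|=\lambda_G(G)$ for the total length, and $\pi_G=\lambda_G/|G|$ for the uniform distribution. If $G$ has $m(G)$ edges, its mean weight is $\bar w(G)=|G|/m(G)$. For $\epsilon>0$, set
\begin{align*}
\calG_\epsilon&=\{G\in\calG:\text{every weight exceeds }\epsilon\},\\
\barG_\epsilon&=\{G\in\calG:\bar w(G)>\epsilon\}\supset\calG_\epsilon .
\end{align*}

\subsection{Gromov--Hausdorff distance}

Let $r>0$. We say that $G$ and $H$ are \emph{$r$-close} if they are isometrically embedded in a common metric space $(M,d)$, at Hausdorff distance at most $r$. The infimum of the $r$ for which this can be arranged is $\dGH(G,H)$. For $r$-close graphs, we call $x\in G$ and $y\in H$ \emph{partners} if $d(x,y)\le r$. By compactness, every point has a partner.

A \emph{correspondence} is a subset of $G\times H$ that projects onto both factors. Its \emph{distortion} is the supremum of $|d(x,x')-d(y,y')|$ over its elements $(x,y)$ and $(x',y')$. The infimum of the distortions of all correspondences is $2\dGH(G,H)$ \cite[Thm.~7.3.25]{BBI}.

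\subsection{Geometric hyperbolicity}

A quadruple $\mathbf x=(x_1,x_2,x_3,x_4)$ in a metric space has three \emph{pair sums}
\begin{align*}
S_1&=d(x_1,x_2)+d(x_3,x_4),\\
S_2&=d(x_1,x_3)+d(x_2,x_4),\\
S_3&=d(x_1,x_4)+d(x_2,x_3).
\end{align*}
Its \emph{defect} is $\tau(\mathbf x)=\frac12(S_1-\max\{S_2,S_3\})_+$, where $a_+=\max\{a,0\}$. The defect vanishes on trees.

\begin{definition}
For $G\in\calG$ and $1\le p\le\infty$, the $L^p$ hyperbolicity of $G$ is $\delta_{G,p}=\|\tau\|_{L^p(\pi_G^{\otimes4})}$.
\end{definition}

The cases $p=1$ and $p=\infty$ are the two invariants of \cite{LJT}. For two quadruples in one metric space, corresponding pair sums differ by at most $\sum_i d(x_i,y_i)$. Therefore
\begin{equation}\label{eq:tau}
|\tau(\mathbf x)-\tau(\mathbf y)|\le\sum_{i=1}^4 d(x_i,y_i).
\end{equation}
Applying this to partners gives the known bound
\begin{equation}\label{eq:infty}
|\delta_{G,\infty}-\delta_{H,\infty}|\le4\dGH(G,H).
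\end{equation}

\section{Stability of Average Hyperbolicity}\label{sec:main}

We first compare the length measures of nearby graphs. We then state the two stability estimates that follow from this comparison, and finally their optimality.

\subsection{Transport of length}

To compare averages, it is enough to move the length of one graph a short distance into the other without concentrating it too much. The map need not be continuous or injective.

\begin{definition}
Let $G,H$ be $r$-close and let $A\subset G$ be a Borel set. An \emph{$(a,\kappa)$-transport} from $A$ to $H$ is a Borel map $\psi:A\to H$ such that $d(x,\psi(x))\le a$ for all $x\in A$, and
\[
\lambda_G(\psi^{-1}(B))\le\kappa\lambda_H(B)
\]
for all Borel sets $B\subset H$.
\end{definition}

\begin{Proposition}\label{prop:transport}
Let $G,H\in\calG$ be $r$-close.
\begin{enumerate}
\item[(i)] There is a $(6r,1)$-transport to $H$ from a Borel set $G^\circ\subset G$ with $\lambda_G(G^\circ)\ge|G|-16r\,m(G)$.
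\item[(ii)] If all weights of $G$ are at least $\ell$, where $\ell>16r$, there is a $(10r,(1-16r/\ell)^{-1})$-transport from $G$ to $H$.
\item[(iii)] If all weights of $G$ and $H$ are at least $\ell$, where $\ell>2r$, there is a $(3\ell,80)$-transport from $G$ to $H$.
\end{enumerate}
\end{Proposition}

Appendix~\ref{app:transport} contains the proof. Parts (i) and (ii) are a quantitative form of Go\l\k{a}b's theorem on the lower semicontinuity of length (see \cite{AO}). They use the classical device of projecting a connected set onto an interval by a distance function.

Part (iii) is the main step. It implies that two graphs have comparable total lengths whenever their distance is less than half of their smallest weight. A packing argument with edge midpoints would give a constant that diverges as $2r\to\ell$. We obtain a uniform constant by a combinatorial argument that uses the simplicity of the graphs.

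\subsection{Graphs without short edges}

The next two theorems are proved in Appendix~\ref{app:thms}. We use the convention $1/\infty=0$.

\begin{Theorem}\label{thm:min}
There is an absolute constant $C$ with the following property. Let $\epsilon>0$ and $1\le p\le\infty$, and let $G,H\in\calG_\epsilon$ satisfy $\eta:=\dGH(G,H)\le\epsilon/2$. Then
\begin{equation}\label{eq:main}
|\delta_{G,p}-\delta_{H,p}|\le C\eta\left(1+\frac{\min\{\delta_{G,p},\delta_{H,p}\}}{p\epsilon}\right).
\end{equation}
More explicitly,
\begin{equation}\label{eq:far}
\delta_{G,p}\le12\epsilon+80^{8/p}\,\delta_{H,p},
\end{equation}
and if $\eta<\epsilon/16$, then
\begin{equation}\label{eq:near}
\delta_{G,p}\le40\eta+(1-16\eta/\epsilon)^{-8/p}\,\delta_{H,p}.
\end{equation}
\end{Theorem}

Our value of $C$ is large and has not been optimized. For small perturbations, (\ref{eq:near}) is the more useful form.

The graphs in Theorem~\ref{thm:min} may have different topologies. Take $\epsilon<b\le2\epsilon$. Let $G$ be an edge with two pendant edges at each end, all five of length $b$, and let $H$ be a star with four edges of length $5b/4$. Contract the middle half of the central edge of $G$. In $H$, group the edges into two pairs and glue each pair along the initial segments of length $b/4$. The two operations produce the same tree, and each decreases every distance by an amount in $[0,b/2]$. Relating points with the same image shows that $\dGH(G,H)\le b/4\le\epsilon/2$, although $G$ and $H$ are not homeomorphic.

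Theorem~\ref{thm:min} also shows that $\delta_{G,1}$ is Lipschitz on every subset of $\calG_\epsilon$ on which it is bounded. If the bound is $\delta$, then $C(1+\delta/\epsilon)$ is a Lipschitz constant, where we take $C\ge2$. Indeed, for $\eta>\epsilon/2$ the difference is at most $\delta\le2\delta\eta/\epsilon$.

This applies to the $k$-hop neighborhoods $G_v$, $k\ge1$, whose hyperbolicities guide the choice of space in \cite{LJT}. If all weights lie in $(\epsilon,w]$, then $\delta_{G_v,1}\le\operatorname{diam}G_v\le(2k+1)w$. Hence any two nodes $u,v$ satisfy
\[
|\delta_{G_u,1}-\delta_{G_v,1}|\le C\Big(1+\frac{(2k+1)w}{\epsilon}\Big)\dGH(G_u,G_v),
\]
however large the degrees are.

\subsection{Graphs with short edges}

Learned weights can be very small on some edges. The following estimate makes no assumption on individual weights.

\begin{Theorem}\label{thm:mean}
Let $G,H\in\calG$ and $1\le p<\infty$. Put $\eta=\dGH(G,H)$, $\Delta=\min\{\delta_{G,\infty},\delta_{H,\infty}\}$ and
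\[
\theta=\frac{16\eta}{\bar w(G)}+\Big(1-\frac{|G|}{|H|}\Big)_+ .
\]
Then
\begin{equation}\label{eq:general}
|\delta_{G,p}-\delta_{H,p}|\le24\eta+\Delta\min\{1,4\theta\}^{1/p}.
\end{equation}
In particular, for all $G,H\in\barG_\epsilon$,
\begin{equation}\label{eq:mean}
|\delta_{G,p}-\delta_{H,p}|\le24\eta+\Delta\min\{1,64\eta/\epsilon\}^{1/p}.
\end{equation}
\end{Theorem}

Thus $\delta_{G,1}$ is locally Lipschitz on the larger class $\barG_\epsilon$. Moreover, (\ref{eq:general}) gives $\delta_{H_n,p}\to\delta_{G,p}$ for every sequence $H_n\to G$ in $\calG$ with $\limsup|H_n|\le|G|$.

\subsection{Minimum weight \textit{vs.} mean weight}

To compare the two classes, we consider the worst change that a perturbation can cause.

\begin{definition}
For $\epsilon,\delta,\eta>0$, let $\omega_p(\epsilon,\delta,\eta)$ be the supremum of $|\delta_{G,p}-\delta_{H,p}|$ over all $G,H\in\calG_\epsilon$ with $\delta_{G,p}\le\delta$ and $\dGH(G,H)\le\eta$. For $\Delta>0$, let $\bar\omega_p(\epsilon,\Delta,\eta)$ be the supremum of the same difference over all $G,H\in\barG_\epsilon$ with $\delta_{G,\infty}\le\Delta$ and $\dGH(G,H)\le\eta$.
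\end{definition}

We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

\begin{Theorem}\label{thm:sharp}
For all $1\le p<\infty$ and all $\epsilon,\delta,\Delta,\eta>0$,
\begin{align}
\omega_p(\epsilon,\delta,\eta)&\asymp\eta\Big(1+\frac{\delta}{p\epsilon}\Big)\quad\text{if }\eta\le\epsilon/2,\label{eq:s1}\\
\omega_p(\epsilon,\delta,\eta)&=\infty\quad\text{if }\eta>\epsilon/2,\label{eq:s2}\\
\bar\omega_p(\epsilon,\Delta,\eta)&\asymp\eta+\Delta\min\{1,\eta/\epsilon\}^{1/p}.\label{eq:s3}
\end{align}
\end{Theorem}

The upper bounds are (\ref{eq:main}) and (\ref{eq:mean}). The lower bounds are proved in the next section.

\section{Extremal Examples}\label{sec:examples}

Throughout this section, $1\le p<\infty$. One family of graphs gives all the lower bounds in Theorem~\ref{thm:sharp}.

\subsection{Test graphs}

Let $Z$ be a weighted $4$-cycle with consecutive vertices $v_1,\dots,v_4$. Let $T$ be half the difference between the largest and the second largest pair sum of these vertices. If all four weights are equal, we call $Z$ a \emph{square}, and $T$ is then its side length.

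Form $G_n$ by gluing to each $v_i$ one vertex of a graph $B_{i,n}$, which may be a single point. Stars are always glued at their centers.

\begin{Lemma}\label{lem:test}
Suppose that the $B_{i,n}$ have uniformly bounded diameters, that $|G_n|\to\infty$, and that $|B_{i,n}|/|G_n|\to a_i$. Then
\[
\liminf_{n\to\infty}\delta_{G_n,p}\ge T(8a_1a_2a_3a_4)^{1/p}.
\]
If all $B_{i,n}$ are trees, then $\delta_{G_n,p}$ converges to the right-hand side.
\end{Lemma}

\begin{proof}
If four points lie in four different $B_{i,n}$, replacing them by the corresponding $v_i$ lowers all three pair sums equally and preserves the defect. The defect is therefore $T$ for eight of the $24$ possible arrangements, and zero for the others. The probability of each arrangement tends to $a_1a_2a_3a_4$. This proves the lower bound.

Quadruples with a point in $Z$ have probability tending to zero, and $\tau$ is uniformly bounded. Every remaining quadruple lies in the union of three of the $B_{i,n}$. Their three base points embed isometrically in a possibly degenerate tripod. If the $B_{i,n}$ are trees, the union thus embeds isometrically in a tree, and the defect is zero.
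\end{proof}

When all $a_i$ equal $1/4$, the right-hand side in Lemma~\ref{lem:test} is $32^{-1/p}T\ge T/32$.

\subsection{Perturbations below the threshold}

Let $\eta\le\epsilon/2$ and $b=2\epsilon$. We treat the two terms of (\ref{eq:s1}) separately.

First give the edges $v_1v_2$, $v_2v_3$, $v_3v_4$, $v_4v_1$ the weights $b,b,b,3b$. Form $G_n$ by attaching to each $v_i$ a star with $n$ edges of length $b$. Obtain $H_n$ by contracting a segment of length $2\eta$ in $v_4v_1$. Both graphs lie in $\calG_\epsilon$, and the contraction has distortion at most $2\eta$. The pair sums of the $v_i$ change from $2b,4b,4b$ to $2b,4b,4b-2\eta$, so $T$ changes from $0$ to $\eta$. By Lemma~\ref{lem:test}, $\delta_{G_n,p}\to0$ and
\begin{equation}\label{eq:low1}
\omega_p(\epsilon,\delta,\eta)\ge\eta/32.
\end{equation}

Next take $\alpha>0$, and let $Z$ be the square whose side $T$ satisfies
\[
8T^p\frac{\alpha}{(3+\alpha)^4}=(\delta/2)^p .
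\]
For small $\alpha$ we have $T>\epsilon$. Form $G_n$ by attaching stars with $n$ edges at $v_1,v_2,v_3$ and a star with $\lceil\alpha n\rceil$ edges at $v_4$, all with edge length $b$. Obtain $H_n$ by extending the pendant edges at $v_4$ to length $b+\eta$. Then $\dGH(G_n,H_n)\le\eta$. With $\beta=1+\eta/(2\epsilon)$, Lemma~\ref{lem:test} gives
\[
\delta_{G_n,p}\to\frac\delta2,\qquad
\delta_{H_n,p}\to\frac\delta2\left(\frac{\beta(3+\alpha)^4}{(3+\alpha\beta)^4}\right)^{1/p}.
\]
Let $\alpha\to0$. Since $\log(1+x)\ge4x/5$ on $[0,1/4]$, we obtain
\begin{equation}\label{eq:low2}
\omega_p(\epsilon,\delta,\eta)\ge\frac\delta2(\beta^{1/p}-1)\ge\frac{\delta\log\beta}{2p}\ge\frac{\delta\eta}{5p\epsilon}.
\end{equation}
Together, (\ref{eq:low1}) and (\ref{eq:low2}) give the lower bound in (\ref{eq:s1}) with constant $1/37$.

\subsection{Perturbations above the threshold}

Let $\eta>\epsilon/2$ and $b=2\eta>\epsilon$. Consider the star $K_{1,n}$ and the complete graph $K_n$, with all weights equal to $b$. Let $q_1,\dots,q_n$ be the edge midpoints of the star, and let $u_1,\dots,u_n$ be the vertices of $K_n$. Then $d(q_i,q_j)=d(u_i,u_j)$ for all $i,j$.

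Relate $q_i$ to every point of $K_n$ within $b/2$ of $u_i$, and relate every point of the $i$-th edge of the star to $u_i$. This is a correspondence. Each related pair $(x,y)$ satisfies $d(x,q_i)+d(y,u_i)\le b/2$ for some $i$, so the distortion is at most $b$. Since $|K_n|/|K_{1,n}|=(n-1)/2$, this already shows that the factor $2$ in Proposition~\ref{prop:transport}(iii) cannot be lowered.

Now take a square of any side $T>\epsilon$, and attach stars with $\binom n2$ edges of length $b$ at $v_1,v_2,v_3$. At $v_4$, attach $K_{1,n}$ to obtain $G_n$, or attach $K_n$ by its vertex $u_1$ to obtain $H_n$. Both graphs lie in $\calG_\epsilon$. The center of $K_{1,n}$ is related to $u_1$, so extending the correspondence by the identity keeps its distortion at most $b$. Hence $\dGH(G_n,H_n)\le\eta$.

We have $a_4=0$ for $G_n$, while all $a_i$ equal $1/4$ for $H_n$. By Lemma~\ref{lem:test}, $\delta_{G_n,p}\to0$ and $\liminf\delta_{H_n,p}\ge T/32$. As $T$ is arbitrary, (\ref{eq:s2}) follows.

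\subsection{Perturbations with short edges}

Let $\eta>0$ be arbitrary. If stars are attached to a square of side $T$, then contracting the square changes distances by at most $2T$. Such a graph is therefore within Gromov--Hausdorff distance $T$ of a star.

First let $H_n$ be a square of side $\eta$ with $n$ pendant edges of length $2\epsilon$ at each vertex, and let $G_n$ be the star obtained by contracting the square. For large $n$, both lie in $\barG_\epsilon$. Since $\delta_{G_n,\infty}=0$, Lemma~\ref{lem:test} gives $\bar\omega_p(\epsilon,\Delta,\eta)\ge\eta/32$.

Next let $G_n$ be a square of side $\Delta/4$ with $n$ pendant edges of length $2\epsilon$ at each of $v_1,v_2,v_3$. Then $\delta_{G_n,\infty}\le\Delta$ by (\ref{eq:infty}), and $\delta_{G_n,p}\to0$. Obtain $H_n$ by adding $n$ pendant edges of length $\rho=\min\{\eta,\epsilon\}$ at $v_4$, so that $\dGH(G_n,H_n)\le\eta$. The mean weights tend to $2\epsilon$ and $(6\epsilon+\rho)/4$, so both graphs eventually lie in $\barG_\epsilon$. With $\alpha=\rho/(2\epsilon)\le1/2$,
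\[
\delta_{H_n,p}\to\frac\Delta4\left(\frac{8\alpha}{(3+\alpha)^4}\right)^{1/p}\ge\frac{\Delta}{152}\Big(\frac\rho\epsilon\Big)^{1/p}.
\]
The two examples give the lower bound in (\ref{eq:s3}) with constant $1/184$. This completes the proof of the lower bounds in Theorem~\ref{thm:sharp}.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to absolute constants, how much a Gromov--Hausdorff perturbation can change the $L^p$ hyperbolicity of a weighted graph. When all weights exceed $\epsilon$, the modulus is linear up to distance $\epsilon/2$ and infinite beyond it. When only the mean weight exceeds $\epsilon$, the modulus has H\"older exponent $1/p$, so the mean defect is still locally Lipschitz. We have not determined the best absolute constants, including the best replacement for $80$ in Proposition~\ref{prop:transport}(iii).

\appendices

\section{Proof of Proposition~\ref{prop:transport}}\label{app:transport}

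\begin{proof}[Proof of (i)]
Cut each edge of $G$ at its midpoint, and parametrize each half-edge by arc length as $\gamma:[0,L]\to G$. The map $\gamma$ is isometric. Indeed, a path between two of its points that does not traverse the segment between them must cover the rest of the edge, which has length at least $L$.

Let $G^\circ$ be the union of the sets $\gamma([4r,L-4r])$ over all half-edges with $L>8r$. Each of the $2m(G)$ half-edges loses length at most $8r$, so $\lambda_G(G^\circ)\ge|G|-16r\,m(G)$.

Fix a half-edge with $L>8r$. Choose $3r=t_0<\dots<t_n=L-3r$ with gaps less than $2r$, and choose a partner $y_i\in H$ of each $\gamma(t_i)$. Join consecutive $y_i$ by geodesics of $H$. This gives a path $P_\gamma$ from $y_0$ to $y_n$. Each of the geodesics has length less than $4r$. Hence every $y\in P_\gamma$ satisfies
\begin{equation}\label{eq:tube}
d(y,\gamma(t_i))<3r\quad\text{for some }i.
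\end{equation}
The sets $\gamma([3r,L-3r])$ for different half-edges are at distance at least $6r$ from one another. By (\ref{eq:tube}), the paths $P_\gamma$ are pairwise disjoint.

The function $h=d(\gamma(0),\cdot)$ is $1$-Lipschitz on $M$, and $h(\gamma(t))=t$. Thus $h(y_0)\le4r$ and $h(y_n)\ge L-4r$. For $t\in[4r,L-4r]$, define $\psi(\gamma(t))$ to be the first point along $P_\gamma$ at which $h=t$. The first hitting time is increasing in $t$, so $\psi$ is Borel. Apply (\ref{eq:tube}) to $y=\psi(\gamma(t))$. For the resulting index $i$, we have $|t-t_i|=|h(y)-h(\gamma(t_i))|<3r$. Therefore $d(y,\gamma(t))<6r$.

Finally, for a Borel set $B\subset H$,
\[
\{t:\psi(\gamma(t))\in B\}\subset h(B\cap P_\gamma).
\]
Since $h$ is $1$-Lipschitz along each edge of $H$, the set on the left has Lebesgue measure at most $\lambda_H(B\cap P_\gamma)$. Summing over the disjoint paths gives $\lambda_G(\psi^{-1}(B))\le\lambda_H(B)$.
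\end{proof}

\begin{proof}[Proof of (ii)]
Now every half-edge has $L\ge\ell/2>8r$. Shrink $[0,L]$ affinely onto $[4r,L-4r]$, preserving orientation, and then apply the map from (i). A point shared by several half-edges is assigned to any one of them. The shrinking moves points by at most $4r$, and it multiplies the density by $L/(L-8r)\le(1-16r/\ell)^{-1}$.
\end{proof}

\begin{proof}[Proof of (iii)]
Rescale so that $\ell=1$. Subdivide each edge of length $w$ into $\lfloor w\rfloor$ equal parts. Both graphs remain simple, all edges have length in $[1,2)$, and distinct vertices of either graph are at distance at least $1$. Since $2r<1$, any two pairs of partners $(x,y),(x',y')\in G\times H$ satisfy
\begin{equation}\label{eq:dis}
|d(x,x')-d(y,y')|<1.
\end{equation}
Cut each edge of $H$ into four closed intervals of equal length, called \emph{cells}. Their lengths lie in $[1/4,1/2)$. We shall assign each edge of $G$ to a nearby cell so that no cell receives more than ten edges.

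\emph{Two distance estimates.}
For a point $x$ on an edge $e=uv$ of $G$, write $|xu|$ and $|xv|$ for the distances measured along $e$. The \emph{core} of $e$ is the interval on which both are at least $1/4$. For $x$ in the core, put
\[
s(x)=\min\{|xu|,|xv|,1/2\}\in[1/4,1/2].
\]
Call $u$ \emph{far} for $x$ if $|xu|\ge|xv|$. In that case $|xu|\ge1-s(x)$.

Let $x,x'$ lie in the cores of distinct edges $e,e'$, and write $s=s(x)$ and $s'=s(x')$. A path from $x$ to $x'$ leaves $e$ at an endpoint and enters $e'$ at an endpoint. If these two vertices differ, the path has length at least $1+s+s'$. Hence, if $e$ and $e'$ have no common endpoint,
\begin{equation}\label{eq:disjoint}
d(x,x')\ge1+s+s'.
\end{equation}
Suppose instead that they have a common endpoint which is far for both $x$ and $x'$. It is their only common endpoint, because $G$ is simple. A path that leaves $e$ and enters $e'$ there has length at least $2-s-s'$. As $s+s'\ge1/2$, we also have $1+s+s'\ge2-s-s'$. So in this case
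\begin{equation}\label{eq:common}
d(x,x')\ge2-s-s'.
\end{equation}

\emph{Centers of cells.}
Say that an edge of $G$ \emph{meets} a cell $I$ if some point of its core has a partner in $I$. If two edges meet $I$, then by (\ref{eq:dis}) the corresponding core points are at distance less than $3/2$. By (\ref{eq:disjoint}), the edges share an endpoint.

In a simple graph, a family of pairwise intersecting edges either has a common vertex or is a triangle. Call $I$ \emph{crowded} if at least four edges meet it. These edges then have a unique common vertex $c(I)$, which we call the \emph{center} of $I$.

Each edge $e$ of $G$ is assigned by the first of the following five rules that applies to it.

\emph{Rule 1.} If $e$ meets a cell that is not crowded, assign it to such a cell. This rule gives each cell at most three edges. The remaining rules use only crowded cells.

\emph{Rule 2.} Suppose that an end $x$ of the core of $e$ has a partner in a cell $I$ whose center is far for $x$. Assign $e$ to such a cell $I$. Here $s(x)=1/4$. If two edges were assigned to $I$ in this way, (\ref{eq:common}) would give $d(x,x')\ge3/2$, contrary to (\ref{eq:dis}). So this rule gives each cell at most one edge.

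Now let $e=uv$ be an edge to which neither rule applies. Every cell that it meets is crowded, with center $u$ or $v$. Let $A_u$ be the set of core points that have a partner in a cell with center $u$, and define $A_v$ likewise. These sets are closed and cover the core. Because Rule~2 does not apply, $A_u$ contains the end of the core nearer to $u$, and $A_v$ contains the other end. The core is connected, so there is a point $x\in A_u\cap A_v$.

Name the endpoints so that $u$ is far for $x$. For this edge we fix $x$, the number $s=s(x)$, cells $I,J$, and partners $y\in I$ and $z\in J$ of $x$, such that
\[
c(I)=u,\qquad c(J)=v.
\]
By (\ref{eq:dis}), $d(y,z)<1$. Primes will denote the same data for a second edge.

\emph{Rule 3.} If $I$ and $J$ lie on the same edge of $H$, assign $e$ to $I$. The pair $(I,J)$ determines $e$, and $J\ne I$. So this rule gives each cell at most three edges.

Otherwise $I$ and $J$ lie on different edges of $H$. A geodesic from $y$ to $z$ leaves the first at an endpoint and enters the second at an endpoint. These are the same vertex $o$, since $d(y,z)<1$. Let $a$ and $b$ be the distances from $o$ to $y$ and to $z$ along the respective edges. Then $a+b=d(y,z)<1$.

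\emph{Rule 4.} If $a>s$ and $b>s$, assign $e$ to $I$. In this case $s<a<1-s$, that is, $|a-1/2|<1/2-s$. If two edges of this kind had the same $I$ and the same $o$, then
\[
d(y,y')\le|a-a'|<1-s-s'.
\]
By (\ref{eq:dis}), $d(x,x')<2-s-s'$. This contradicts (\ref{eq:common}), because $c(I)$ is far for both $x$ and $x'$. There are two choices of $o$ for a given $I$, so this rule gives each cell at most two edges.

\emph{Rule 5.} All remaining edges have $\min\{a,b\}\le s$, so that $x$ has a partner within distance $s$ of $o$. Let $F_o$ be the set of these edges with a given vertex $o$. For two edges of $F_o$, (\ref{eq:dis}) gives $d(x,x')<1+s+s'$, so they share an endpoint by (\ref{eq:disjoint}).

If $F_o$ is a triangle, assign each of its edges to its cell $I$. At most two edges of the triangle contain the center of a given cell. If $F_o$ is nonempty and not a triangle, fix a vertex $c_o$ common to all its edges, and assign each edge to whichever of its cells $I,J$ has center different from $c_o$. The receiving cell then determines both endpoints of the edge.

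In either case, a cell receives at most two edges from $F_o$. It receives none unless $o$ is an endpoint of the edge of $H$ containing the cell. So this rule gives each cell at most four edges.

\emph{The transport.}
Every edge of $G$ has now been assigned to a cell that it meets. A cell that is not crowded receives at most three edges, and a crowded cell receives at most $1+3+2+4=10$. Let $\psi$ map each edge affinely onto its cell, treating each vertex as a point of any one incident edge. Then $d(x,\psi(x))\le2+r+1/2<3$ for every $x\in G$. Each edge contributes density at most $2/(1/4)=8$ on its cell, so the total density is at most $80$. Undoing the rescaling proves (iii).
\end{proof}

\section{Proofs of Theorems~\ref{thm:min} and~\ref{thm:mean}}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
For $p=\infty$, all claims follow from (\ref{eq:infty}), so let $p<\infty$. Suppose that $G,H$ are $r$-close and that there are $(a,\kappa)$-transports in both directions. The one from $H$ to $G$ gives $|H|\le\kappa|G|$. The other, $\psi:G\to H$, therefore satisfies
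\[
\psi_*\pi_G\le\kappa\frac{|H|}{|G|}\pi_H\le\kappa^2\pi_H .
\]
Let $\Psi$ apply $\psi$ to each point of a quadruple. Then $\Psi_*\pi_G^{\otimes4}\le\kappa^8\pi_H^{\otimes4}$, and $\tau\le4a+\tau\circ\Psi$ by (\ref{eq:tau}). Minkowski's inequality yields
\begin{equation}\label{eq:compare}
\delta_{G,p}\le4a+\kappa^{8/p}\delta_{H,p}.
\end{equation}

If $\eta<\epsilon/16$, apply Proposition~\ref{prop:transport}(ii) in both directions, with $\ell=\epsilon$ and $\eta<r<\epsilon/16$. Letting $r\downarrow\eta$ in (\ref{eq:compare}) gives (\ref{eq:near}).

For any $\eta\le\epsilon/2$, take $\ell>\epsilon$ no larger than any weight of $G$ or $H$. This is possible because there are finitely many weights. Choose $r\in(\eta,\ell/2)$ and apply Proposition~\ref{prop:transport}(iii) in both directions. Letting $\ell\downarrow\epsilon$ in (\ref{eq:compare}) gives (\ref{eq:far}).

To deduce (\ref{eq:main}), assume by symmetry that $\delta_{H,p}\le\delta_{G,p}$. We use the inequality $x^{1/p}-1\le(x-1)/p$ for $x\ge1$. If $\eta\le\epsilon/32$, convexity gives
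\[
(1-16\eta/\epsilon)^{-8}-1\le255\cdot32\,\eta/\epsilon,
\]
and we apply (\ref{eq:near}). If $\eta>\epsilon/32$, then $12\epsilon\le384\eta$ and $80^8-1\le32\cdot80^8\eta/\epsilon$, and we apply (\ref{eq:far}). In both cases, (\ref{eq:main}) holds with $C=32\cdot80^8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $r>\eta$, embed $G$ and $H$ so that they are $r$-close, and take $\psi:G^\circ\to H$ from Proposition~\ref{prop:transport}(i). Put $N=\max\{|G|,|H|\}$. Let $\sigma_0$ be the image of $N^{-1}\lambda_G|_{G^\circ}$ under $x\mapsto(x,\psi(x))$. Its marginals are at most $\pi_G$ and $\pi_H$. Its mass is $1-\zeta$, where
\[
0\le\zeta\le1-\frac{|G|}{N}+\frac{16r\,m(G)}{N}\le\theta_r
\]
and $\theta_r=16r/\bar w(G)+(1-|G|/|H|)_+$.

Complete $\sigma_0$ to a coupling $\sigma$ of $\pi_G$ and $\pi_H$. If $\zeta>0$, this is done by adding $\zeta^{-1}$ times the product of the two missing marginals. A pair with law $\sigma$ is at distance greater than $6r$ with probability at most $\theta_r$.

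Draw four independent pairs $(X_i,Y_i)$ from $\sigma$, and let $E$ be the event that $d(X_i,Y_i)>6r$ for some $i$. Its probability is at most $\min\{1,4\theta_r\}$. Outside $E$, (\ref{eq:tau}) gives $|\tau(\mathbf X)-\tau(\mathbf Y)|\le24r$. On $E$, the difference is at most $\max\{\delta_{G,\infty},\delta_{H,\infty}\}\le\Delta+4r$, by (\ref{eq:infty}). Hence
\[
|\tau(\mathbf X)-\tau(\mathbf Y)|\le24r+\Delta\mathbf 1_E .
\]
Taking $L^p$ norms and letting $r\downarrow\eta$ proves (\ref{eq:general}).

If $G,H\in\barG_\epsilon$, name them so that $|G|\ge|H|$. Then $\theta\le16\eta/\epsilon$, which gives (\ref{eq:mean}).
\end{proof}

\end{document}
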